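\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Exact Secrecy Capacities for a Class of Additive Two-Way Wiretap Channels with a Weak Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Additive Two-Way Wiretap Channels with a Weak Link}
\institute{}
\maketitle

\begin{abstract}
This paper determines secrecy capacities for a class of finite-field additive two-way wiretap channels with independent noises. We assume that the field has characteristic two or that the forward noise has full support. We also assume that the backward noise is close enough to uniform along the directions in which the forward noise varies.
First, for users who also have a public channel, we obtain the capacity regions under strong joint and individual secrecy in closed form. For full-support forward noise, the joint secrecy sum capacity is the sum of the two link capacities, even if the eavesdropper sees the sum of the inputs without noise.
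Second, we show that the public channel is not needed for the sum capacity if both legitimate noises lie in a subspace that is small compared with the eavesdropper's capacity modulo that subspace. This gives channels whose adaptive and non-adaptive sum capacities are both known and are different.
Third, we find an open set of sources with alphabet sizes $4,4,2$ whose secret key capacity equals the mutual information between the users, although the eavesdropper is correlated with each of them.
\end{abstract}

\section{Introduction}
In Shannon's two-way channel \cite{Sh}, each user may adapt its inputs to what it has received. The two-way wiretap channel (TW-WC) adds an eavesdropper who observes a combination of the two inputs. Tekin and Yener \cite{TY} introduced its Gaussian and binary additive versions and obtained inner bounds by cooperative jamming. These bounds were enlarged by key exchange \cite{GKYG} and by key generation \cite{PB}, and were established under strong secrecy in \cite{PB,HC23,CH24}. Asymmetric secrecy constraints are treated in \cite{CH26,HC26}.

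Matching converses are scarce. He and Yener \cite{HY} derived outer bounds and found the region of the noiseless binary channel, and Gohari and Kramer \cite{GK} gave general bounds based on dependence balance. On an additive channel, one user attains its full link capacity if the other only jams \cite{LEP}, but the second link is then wasted. Hayashi and Chen \cite{HC26} separated adaptive from non-adaptive codes under one-sided secrecy for channels with noiseless legitimate links.

Our starting point is the work of Chen and Hayashi \cite{CH24} on channels with conditionally independent outputs. They exploit the correlation among the outputs by a \emph{virtual protocol}, which uses a noiseless public channel, and then convert it into an ordinary code. They evaluate the virtual protocol on the finite-field additive channel, and leave open the problem of finding closed-form rate regions for such adaptive methods.

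With a public channel, this problem is an instance of two-way secret key agreement \cite{Ma,AC}, for which no general formula is known. The known cases with positive capacity rely on Markov chains or on other exact relations among the probabilities; see \cite{GA,CFH}. On the additive channel, a natural scheme makes both legitimate outputs common to the two users. It loses rate, because the sum of these outputs is correlated with the eavesdropper's observation.

In this paper, we show that this loss can be reduced to its unavoidable minimum when one link is weak, and that the minimum is often zero. First, we determine the joint and individual secrecy capacity regions with a public channel. The assumptions are a support condition on the forward noise, which always holds in characteristic two, and a flatness condition on the backward noise. The eavesdropper's noise is arbitrary. Second, we attain the same sum rate without a public channel when the legitimate noises occupy only a small part of the alphabet and the eavesdropper hears the rest well. Third, we show that the absence of loss does not depend on exact additivity: it holds on an open set of sources with a binary eavesdropper. To our knowledge, no open set of finite sources with known positive two-way key capacity was available before.

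The main device is an erasure that the receiver recognizes and the sender cannot see. Creating such erasures by repetition is due to Cr\'epeau and Kilian \cite{CKi}, who used them for oblivious transfer. We use them to decide which user reveals its symbol, in a way that cancels the eavesdropper's correlation exactly. The protocol behind our third result resembles the buzzer protocol of \cite{BGPW}, and its geometric description is in the spirit of \cite{BKMN}. Our converses use standard tools; what is new is that they can be met. We do not determine the capacity for all noise levels.

The paper proceeds as follows. Section \ref{sec:model} gives the model and the theorems, and Section \ref{sec:pre} collects the tools. Section \ref{sec:review} reviews the known rates and derives the outer bound. Section \ref{sec:code} presents the main construction. Section \ref{sec:conv} removes the public channel, Section \ref{sec:open} treats the open set, and Section \ref{sec:end} concludes.

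\section{Channel model and capacity results}\label{sec:model}
\subsection{Formulation}
Let $\FF_q$ have characteristic $p$. Subspaces are taken over $\FF_p$, and logarithms are natural. User $i$ sends $X_i\in\FF_q$ and receives $Y_i$, and the eavesdropper receives $Z$, where
\begin{equation}\label{eq:ch}
Y_1=X_2+N_1,\qquad Y_2=X_1+N_2,\qquad Z=X_1+X_2+N_3 .
\end{equation}
The three noises are mutually independent and are drawn afresh at each use. The additive channel of \cite{CH24}, which has arbitrary non-zero coefficients, reduces to \eqref{eq:ch} after each user subtracts its own input and the variables are rescaled. The capacities of the forward and backward links are
\[
C_1=\log q-H(N_2),\qquad C_2=\log q-H(N_1).
\]

User $i$ has a uniform message $M_i$ of rate $R_i$ and private randomness, all mutually independent. We consider three types of codes of length $n$.
\begin{itemize}
\item In a \emph{non-adaptive} code, $X_i^n$ depends only on $M_i$ and the private randomness.
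\item In an \emph{adaptive} code, each input may also depend on that user's past outputs.
\item In a code \emph{with a public channel}, the users may in addition exchange noiseless messages before, between and after the channel uses. The eavesdropper reads their transcript $F$.
\end{itemize}
For the first two types, $F$ is constant. A rate pair is achievable if each user decodes the other's message with vanishing error probability and the leakage vanishes. Under \emph{strong joint secrecy}, the leakage is $I(M_1,M_2;Z^n,F)$. Under \emph{strong individual secrecy}, it is $\max_i I(M_i;Z^n,F)$. A capacity region is the closure of the set of achievable pairs.

\subsection{Secrecy capacity regions}
Let $V$ be the subspace spanned by the differences of points in the support of $N_2$. Thus $N_2$ is constant modulo $V$. A bar denotes the class modulo $V$. Let $P$ be the law of $N_1$, and define
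\begin{equation}\label{eq:def}
P^\circ(a):=\frac1{|V|}\sum_{v\in V}P(a+v),\qquad
\kappa(h):=\sum_{a\in\FF_q}\prod_{j=0}^{p-1}P_{N_2}(a+jh).
\end{equation}
Here $\kappa(h)$ is the probability that $p$ independent copies of $N_2$ form a progression with step $h$. It vanishes outside $V$. These events are disjoint for different $h$, so
\[
\gamma:=|V|\min_{h\in V}\kappa(h)\le 1 .
\]

\begin{definition}
The noise $N_2$ satisfies the \emph{line condition} if $\{h:\kappa(h)>0\}$ spans $V$. The noise $N_1$ is \emph{$\delta$-flat} if $|P(a)-P^\circ(a)|\le\delta P^\circ(a)$ for all $a$.
\end{definition}
For $p=2$, every $N_2$ satisfies the line condition. For any $p$, a noise with full support satisfies it, with $V=\FF_q$ and $\gamma>0$. Flatness places no restriction on the law of $\bar N_1$. We put
\begin{equation}\label{eq:Cs}
\Lambda:=\log\frac q{|V|}-H(\bar N_3-\bar N_1),\qquad C_s:=C_1+C_2-\Lambda .
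\end{equation}

\begin{theorem}\label{th:main}
Suppose that $N_2$ satisfies the line condition. There is $\delta>0$, depending only on the law of $N_2$, with the following property. For every $\delta$-flat $N_1$ and every $N_3$, the capacity regions of \eqref{eq:ch} with a public channel under strong joint and strong individual secrecy are, respectively,
\begin{equation}\label{eq:reg}
\{R_1,R_2\ge0:\ R_1+R_2\le C_s\}\qquad\text{and}\qquad[0,C_s]^2 .
\end{equation}
If $\gamma>0$, one may take $\delta=\gamma/(p(4-\gamma))$.
\end{theorem}

The roles of the two links can be exchanged. When $V=\FF_q$, we have $C_s=C_1+C_2$ for every $N_3$, including $N_3=0$. If $p=2$ and $P_{N_2}\ge\lambda/q$ everywhere for some $\lambda>0$, then $\gamma\ge\lambda$, so $\delta=\lambda/8$ works for all $q$.

For the binary channel, let $\pi_i=\Pr\{N_i=1\}$ with $0<\pi_2<1$. The joint secrecy sum capacity with a public channel is then $C_1+C_2$ whenever
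\begin{equation}\label{eq:bin}
|1-2\pi_1|\le\frac{\pi_2(1-\pi_2)}{2-2\pi_2(1-\pi_2)} .
\end{equation}
This includes $(\pi_1,\pi_2)=(0.48,0.1)$ and the square $[0.42,0.5]^2$.

The next theorem concerns the TW-WC without a public channel.

\begin{theorem}\label{th:nopub}
In addition to the assumptions of Theorem \ref{th:main}, suppose that $V\ne\{0\}$, that $N_1$ and $N_2$ take values in $V$, and that $\Lambda\ge7\log|V|$. Then the strong joint secrecy sum capacity of adaptive codes is $C_s$. If moreover $N_1$ and $N_2$ have the same law and $N_3=0$, then that of non-adaptive codes is $C_1=C_s-(\log|V|-H(N_1))$.
\end{theorem}

For example, take $q=256$ and $N_3=0$, and let $N_1$ and $N_2$ each flip the same one of the eight bits with probability $\pi\in[0.42,0.5)$. The two sum capacities are then different.

For the last theorem, $S(A;B\|Z)$ is the secret key capacity of a source, recalled in Section \ref{sec:pre}. For $a=(x,y)$ and $b=(x',y')$ in $\{\pm1\}^2$, put
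\[
\Phi_\epsilon(a,b):=(x+\epsilon y')(x'+\epsilon y).
\]

\begin{theorem}\label{th:open}
There is $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(i)] Let $A,B\in\{\pm1\}^2$ and $Z\in\{\pm1\}$, where $P_{AB}$ has full support. Suppose that for some real $\lambda\neq0$ and all $a,b$,
\begin{equation}\label{eq:near}
\big|\lambda P_{AB}(a,b)\,(\EE[Z|a,b]-\EE Z)-\Phi_\epsilon(a,b)\big|<\epsilon^3 .
\end{equation}
Then $S(A;B\|Z)=I(A;B)$.
\item[(ii)] Fix a binary additive channel with $1-2\pi_1=1-2\pi_2=\epsilon$ and $\pi_3\ne1/2$. With a public channel, every binary channel $P_{Y_1|X_2}P_{Y_2|X_1}P_{Z|X_1X_2}$ close enough to it has the regions \eqref{eq:reg}, where $C_s$ is the sum of its two link capacities.
\end{enumerate}
\end{theorem}

The sources in (i) form an open subset of the probability simplex. Every full-support $P_{AB}$ occurs in it: take $\EE[Z|a,b]=\Phi_\epsilon(a,b)/(\lambda P_{AB}(a,b))$ with $\lambda$ large, and note that $\Phi_\epsilon$ sums to zero. Summing \eqref{eq:near} against $xy$ and against $x'y'$ shows that $Z$ is correlated with $A$ and with $B$.

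\section{Preliminaries}\label{sec:pre}
\subsection{Secret key capacity}
Suppose that User 1, User 2 and the eavesdropper observe i.i.d.\ copies of finite variables $A$, $B$ and $Z$. The users exchange public messages $F$ and agree, with vanishing error probability, on a key $K\in\mathcal K$ with $\log|\mathcal K|-H(K|Z^n,F)\to0$. The supremum of the rates of such keys is $S(A;B\|Z)$. We use three known facts.
\begin{itemize}
\item \emph{Upper bound} \cite{Ma,AC,MW}. If $J$ is obtained from $Z$ through any channel, then $S(A;B\|Z)\le I(A;B|J)$.
\item \emph{Slepian--Wolf coding} \cite{CK}. For i.i.d.\ pairs $(U,B)$, the sequence $U^n$ can be recovered from $B^n$ and a bin index of any rate above $H(U|B)$, with exponentially small error probability.
\item \emph{Privacy amplification} \cite[Ch.~17]{CK}. For i.i.d.\ pairs $(W,Z)$, let $F$ be a function of $W^n$ of rate $\rho$. At any rate below $H(W|Z)-\rho$, there is a function $K$ of $W^n$ for which $\log|\mathcal K|-H(K|Z^n,F)$ is exponentially small.
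\end{itemize}
Our keys and messages take $e^{O(n)}$ values. An exponentially small change in total variation therefore changes the leakage by $o(1)$. So we may analyze secrecy as if all decoding were correct and all keys were ideal.

\subsection{Decoupling and reduction lemmas}
A \emph{transcript} is a finite sequence $W=(U_1,\dots,U_k)$ of finite variables, in which a designated user generates $U_i$ from its own observation, $U^{i-1}$ and fresh private randomness. Its conditional law has the product form
\begin{equation}\label{eq:rect}
P(w|a,b,z)=u_w(a)\,v_w(b).
\end{equation}
The next lemma is a special case of the lower bound of Gohari and Anantharam \cite{GA}. The transcript itself is never sent in the clear; only bin indices are.

\begin{lemma}\label{lem:dec}
For any transcript $W$, both users can learn $W^n$ by exchanging bin indices of any total rate above
\[
\rho:=H(W)-I(A;B)+I(A;B|W),
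\]
and $0\le\rho\le H(W)$. Moreover,
\begin{equation}\label{eq:dec}
S(A;B\|Z)\ge I(A;B)-I(A;B|W)-I(W;Z).
\end{equation}
\end{lemma}
\begin{proof}
Send $U_1^n,\dots,U_k^n$ in turn by Slepian--Wolf coding. If User 1 generates $U_i$, the Markov chain $U_i-(A,U^{i-1})-B$ shows that the required rate is
\[
H(U_i|B,U^{i-1})=H(U_i|U^{i-1})-I(A;B|U^{i-1})+I(A;B|U^i).
\]
The same expression results for User 2. Summing over $i$ gives $\rho$ and its bounds. Privacy amplification then gives the key rate $H(W|Z)-\rho$, which is \eqref{eq:dec}. \qed
\end{proof}

The \emph{induced source} of \eqref{eq:ch} consists of $A=(X_1,Y_1)$, $B=(X_2,Y_2)$ and $Z$ under independent uniform inputs. It has $I(A;B)=C_1+C_2$. The following reduction uses Maurer's masking argument \cite{Ma}.

\begin{lemma}\label{lem:red}
With a public channel, the capacity regions of \eqref{eq:ch} are given by \eqref{eq:reg} with $C_s$ replaced by $S(A;B\|Z)$ of the induced source.
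\end{lemma}
\begin{proof}
For achievability, generate a key $K$ and send one-time-pad ciphertexts in public. Under joint secrecy, the users take disjoint parts of $K$. Under individual secrecy, they pad their messages with random symbols to the length of $K$, and both use all of $K$. The pair $(M_1+K,M_2+K)$ is independent of each single message.

For the converse, we simulate any code from samples $(X_1^*,Y_1^*,X_2^*,Y_2^*,Z^*)$ of the source. To send $X_i$, User $i$ publishes $D_i=X_i-X_i^*$. Then $Y_1^*+D_2$, $Y_2^*+D_1$ and $Z^*+D_1+D_2$ are the outputs \eqref{eq:ch}. The run of the code depends only on the messages, the private randomness and the noises. Hence the variables $D_i$ are uniform and independent of the whole run, and the leakage is unchanged. Thus $(M_1,M_2)$ is a secret key under joint secrecy, and each $M_i$ is one under individual secrecy. \qed
\end{proof}

\section{Review on known rates and the outer bound}\label{sec:review}
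\subsection{Achievable rates}
For \eqref{eq:ch}, the virtual protocol of \cite{CH24} is evaluated there to give the rates $H(N_i-N_3)-H(N_i)$, $i=1,2$. A stronger benchmark is Lemma \ref{lem:dec} with $W=(Y_1,Y_2)$, which gives
\begin{equation}\label{eq:bench}
C_1+C_2-\big(\log q-H(N_3-N_1-N_2)\big).
\end{equation}
This is strictly below $C_s$ unless the law of $N_3-N_1-N_2$ is invariant under shifts by $V$. The gap is at most $C_2$, but it can be most of $C_2$. For the binary channel with $(\pi_1,\pi_2,\pi_3)=(0.48,0.1,0)$, the rate \eqref{eq:bench} is about $C_1+0.36\,C_2$, while the capacity is $C_1+C_2$.

\subsection{Outer bound}
Take $J=\bar Z$ in the induced source. Since $Y_2$ determines $\bar X_1$, we have $I(A;J|B)=0$. Also, $Z=X_1+Y_1+(N_3-N_1)$ with $N_3-N_1$ independent of $A$, so $I(A;J)=\Lambda$. Therefore
\begin{equation}\label{eq:out}
S(A;B\|Z)\le I(A;B|J)=I(A;B)-I(A;J)+I(A;J|B)=C_s
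\end{equation}
for all noise laws.

\begin{remark}\label{rem:nec}
Some restriction on the noises is needed for equality. Consider the binary channel with $0<\pi_2<1$ and $\pi_3\ne1/2$, and put $\epsilon_i=1-2\pi_i$. Degrade $Z$ to a copy $J$ of $X_1+X_2$ with crossover probability $(1-t)/2$. The identity $I(A;B|J)=I(A;B)+I(A,B;J)-I(A;J)-I(B;J)$ gives
\[
I(A;B|J)=C_1+C_2+\tfrac12t^2(1-\epsilon_1^2-\epsilon_2^2)+O(t^4).
\]
So the capacity is below $C_s=C_1+C_2$ when $\epsilon_1^2+\epsilon_2^2>1$.
\end{remark}

\section{Adaptive coding with hidden erasures}\label{sec:code}
We now prove Theorem \ref{th:main}. By Lemma \ref{lem:dec}, we need a transcript that makes the users independent and says as little as possible about
\begin{equation}\label{eq:T}
T:=X_1+X_2=X_1+Y_1-N_1 .
\end{equation}

The idea is easiest to see for a noisy binary channel. Once $Y_1$ is in the transcript, revealing $X_1$ would expose the bias of $N_1$. Instead, User 2 first gets a second noisy look at $X_1$. If the two looks disagree, User 2 can reveal them while $X_1$, and hence $T$, stays uniform. User 2 does this more often for the likelier value of $N_1$, so that $N_1$ is exactly uniform in the remaining cases. In those cases User 1 can safely reveal $X_1$.

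\subsection{The claiming rule}
Let $\mathcal H=\{h\ne0:\kappa(h)>0\}\subset V$. For a real function $f$ on $\FF_q$, let
\[
\Pi_hf(a):=\frac1p\sum_{j=0}^{p-1}f(a+jh).
\]
This is the orthogonal projection onto the functions invariant under the shift by $h$.

\begin{lemma}\label{lem:rule}
Suppose that $N_2$ satisfies the line condition. There is $\theta\in(0,1)$, depending only on its law, with the following property. Let $g$ sum to zero on every coset of $V$ and satisfy $|g|\le\theta$. Then there are a constant $c>0$ and functions $\psi_h$, $h\in\mathcal H$, such that
\begin{equation}\label{eq:rule}
\Pi_h\psi_h=0,\qquad\sum_{h\in\mathcal H}\kappa(h)\psi_h=g,\qquad0\le c+\psi_h\le1+g .
\end{equation}
If $\gamma>0$, one may take $\theta=\gamma/(4-\gamma)$.
\end{lemma}
\begin{proof}
The operator $\mathcal L=\sum_{h\in\mathcal H}\kappa(h)(\mathrm{Id}-\Pi_h)$ is a positive combination of orthogonal projections. By the line condition, its kernel consists of the $V$-invariant functions. Since $g$ is orthogonal to this kernel, we can write $g=\mathcal L\phi$ with $|\phi|\le b\theta$, where $b>0$ depends only on $\mathcal L$. Put $\psi_h=\phi-\Pi_h\phi$ and $c=2b\theta$. Then $0\le c+\psi_h\le4b\theta$, so $\theta=1/(1+4b)$ gives \eqref{eq:rule}.

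If $\gamma>0$, then $\mathcal H=V\setminus\{0\}$. In this case take $c=2\theta/\gamma$ and
\[
\psi_h(a)=\frac{g(a)-\Pi_hg(a)}{(1-1/p)|V|\kappa(h)}
=\frac1{|V|\kappa(h)}\Big(g(a)-\frac1{p-1}\sum_{j=1}^{p-1}g(a+jh)\Big).
\]
For $j\ne0$ we have $\sum_{h\in V}g(a+jh)=0$. Hence $\sum_{h\in V}(g-\Pi_hg)=(1-1/p)|V|g$, where the term $h=0$ vanishes. This proves the second relation in \eqref{eq:rule}, and the first is clear. Finally, $0\le c+\psi_h\le(3\theta+g)/\gamma$. The right side is at most $1+g$, because $3\theta+(1-\gamma)g\le(4-\gamma)\theta=\gamma$. \qed
\end{proof}

Let $N_1$ be $\delta$-flat with $\delta=\theta/p$. Define $g=p(P/P^\circ-1)$ where $P^\circ>0$, and $g=0$ elsewhere. Lemma \ref{lem:rule} applies to this $g$, and
\begin{equation}\label{eq:mix}
P=\frac1p\,\nu+\Big(1-\frac1p\Big)P^\circ,\qquad\nu:=P^\circ\cdot(1+g),
\end{equation}
where $\nu$ is a probability distribution.

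\subsection{Code construction}
We define a transcript $W$ on $m$ samples of the induced source. In each sample, $X_1,Y_1,N_1,N_2,N_3$ are independent, and $X_1,Y_1$ are uniform. To \emph{reveal} a variable means to append it to $W$.

\smallskip\noindent{\it Step 1.} User 1 reveals $Y_1$ in every sample. User 2 computes $N_1=Y_1-X_2$.

\smallskip\noindent{\it Step 2.} User 2 marks each sample with probability $\nu(N_1)/(pP(N_1))$ and reveals the marks. By \eqref{eq:mix}, a sample is marked with probability $1/p$. The conditional law of $N_1$ is $\nu$ in a marked sample and $P^\circ$ in an unmarked one.

\smallskip\noindent{\it Step 3.} Taking the samples in order, the users form as many groups as possible. A group has one marked sample, indexed $0$, and $p-1$ unmarked samples, indexed $1,\dots,p-1$. Nothing more is done with the leftover samples, whose expected number is $O(\sqrt m)$. In each group, write $X=X_1^{(0)}$. User 1 reveals the differences $D_j=X_1^{(j)}-X$, and User 2 computes the looks
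\[
L_j=Y_2^{(j)}-D_j=X+N_2^{(j)},\qquad j=0,\dots,p-1 .
\]

\noindent{\it Step 4.} For $h\in\mathcal H$, let $E_h$ be the event that $L_j=L_0+jh$ for all $j$. If $E_h$ occurs, User 2 \emph{claims} the group with probability
\[
\frac{c+\psi_h(N_1^{(0)})}{1+g(N_1^{(0)})}
\]
and, on claiming, reveals $(h,L_0)$. In all other cases, User 2 reveals only that there is no claim.

\smallskip\noindent{\it Step 5.} If there is no claim, User 1 reveals $X$.

\smallskip
In Step 5, the transcript does not say whether any $E_h$ occurred. These events are the hidden erasures. They depend only on the variables $N_2^{(j)}$, and $\Pr E_h=\kappa(h)$.

\subsection{Decoupling analysis}
One sample has the law
\[
P_{AB}(x_1,y_1,x_2,y_2)=q^{-2}P(y_1-x_2)\,P_{N_2}(y_2-x_1).
\]
In each grouped sample, $W$ fixes $y_1$ and at least one of $x_1,y_2$. This expression is then a function of User 1's observation times a function of User 2's. The same holds for a leftover sample once its $x_1$ is fixed. By \eqref{eq:rect}, $A^m$ and $B^m$ are independent given $W$ and the leftover values of $X_1$. Each such value has entropy at most $\log q$, so
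\begin{equation}\label{eq:res}
I(A^m;B^m|W)=O(\sqrt m).
\end{equation}

\subsection{Strong secrecy analysis}
Let $N^\circ$ have the law $P^\circ$.

\begin{lemma}\label{lem:hide}
Given any value of $W$, the $m$ sums $T$ are independent. In a leftover sample, $T$ is uniform. In a grouped sample, it is distributed as a constant minus $N^\circ$.
\end{lemma}
\begin{proof}
After Step 2, the samples are conditionally independent, and the later steps treat the groups separately. In a leftover sample, $X_1$ is still uniform and independent of $N_1$, so $T$ is uniform. It remains to consider one group. After Step 3, the variables $X$, $N_1^{(j)}$ and $N_2^{(j)}$ are conditionally independent, and $X$ is uniform. Steps 4 and 5 do not involve $N_1^{(1)},\dots,N_1^{(p-1)}$. These remain independent of the other variables, each with law $P^\circ$.

Suppose first that there is no claim. By \eqref{eq:rule}, for every $x$,
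\begin{align*}
\Pr\{\text{no claim},\,N_1^{(0)}=a\mid X=x\}
&=\nu(a)-\sum_{h\in\mathcal H}\kappa(h)P^\circ(a)\big(c+\psi_h(a)\big)\\
&=P^\circ(a)\Big(1-c\sum_{h\in\mathcal H}\kappa(h)\Big).
\end{align*}
Thus $N_1^{(0)}$ also has the conditional law $P^\circ$. All $X_1^{(j)}$ and $Y_1^{(j)}$ are fixed by $W$, and \eqref{eq:T} gives the assertion.

Suppose next that $(h,\ell)$ is revealed in a claim. The conditional law of $(X,N_1^{(0)})$ at $(x,a)$ is proportional to
\[
\Big(\prod_{j=0}^{p-1}P_{N_2}(\ell+jh-x)\Big)\cdot P^\circ(a)\big(c+\psi_h(a)\big).
\]
So the two variables are independent. The law of $X$ lies on one coset of $V$, and it is invariant under the shift by $h$ because $ph=0$. Hence the law of $X-N_1^{(0)}$ is unchanged if we apply $\Pi_h$ to the law of $N_1^{(0)}$. This turns that law into $P^\circ$, since $P^\circ$ is $V$-invariant and $\Pi_h\psi_h=0$. As $\bar X$ is fixed, $T^{(0)}$ is distributed as a constant minus $N^\circ$.

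Given $(X,N_1^{(0)})$, the other sums $T^{(j)}=X+D_j+Y_1^{(j)}-N_1^{(j)}$ are independent and have laws of the same form. These laws depend on $(X,N_1^{(0)})$ only through the fixed class $\bar X$. So all $p$ sums are independent. \qed
\end{proof}

The noise $N_3^m$ is independent of $(W,T^m)$, and
\[
H(N_3-N^\circ)=\log|V|+H(\bar N_3-\bar N_1)=\log q-\Lambda .
\]
Lemma \ref{lem:hide} therefore gives $H(Z^m|W)\ge m(\log q-\Lambda)$, that is, $I(W;Z^m)\le m\Lambda$. Applying Lemma \ref{lem:dec} to blocks of $m$ samples and using \eqref{eq:res}, we obtain
\[
S(A;B\|Z)\ge C_1+C_2-\Lambda-O(m^{-1/2}).
\]
Let $m\to\infty$. Together with \eqref{eq:out} and Lemma \ref{lem:red}, this proves Theorem \ref{th:main}.

\section{Removing the public channel}\label{sec:conv}
We prove the adaptive part of Theorem \ref{th:nopub}; the non-adaptive part is in Appendix \ref{app:na}. The converse follows from Theorem \ref{th:main}. For achievability, the discussion is carried on the noiseless part of the alphabet and hidden by jamming. The rate spent on it then returns as additional key.

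\subsection{Code construction}
Write $\FF_q=V\oplus V'$, and use subscripts for the two components. Both links are noiseless on $V'$. Put
\[
r=\log|V'|,\qquad e=H(\bar N_3),\qquad d=2\log|V|-H(N_1)-H(N_2).
\]
Then $\Lambda=r-e$ and $C_s=r+e+d$.

On $V$, the users always send independent uniform symbols. They apply the construction of Section \ref{sec:code} with the alphabet $V$, which is possible because only addition was used. Now $P^\circ$ is uniform, so Lemma \ref{lem:hide} shows that $T_V^m$ is uniform and independent of $W$.

Let $w=H(W)/m$. Steps 4 and 5 have at most $|V|^2$ outcomes per group, and hence
\[
0<w\le\log|V|+\log2+\frac{p+1}p\log|V|\le\frac72\log|V| .
\]
By Lemma \ref{lem:dec} and \eqref{eq:res}, the discussion rate per channel use is $\rho=w-d+O(m^{-1/2})$, and $\rho\le w$. For a small $\eta>0$, set
\[
\alpha=(\rho+\eta)/r,\qquad\beta=(w+e-\eta)/r .
\]
The assumption $\Lambda\ge7\log|V|$ gives $\alpha+\beta\le1$.

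The code has $t$ rounds of $n$ channel uses. Let $\mathbf W_j$ be the transcripts for the samples of round $j$. In round $j$, the component $V'$ is used in three ways.
\begin{itemize}
\item In $\alpha n$ uses, the users exchange the bin indices for $\mathbf W_{j-1}$. Whenever one user sends an index, the other sends fresh uniform symbols.
\item In $\beta n$ uses, both users send message symbols. User 1 adds a key $K_{j-1}$ to its symbols.
\item In the remaining uses, User 1 sends message symbols and User 2 sends fresh uniform symbols.
\end{itemize}
Both users then know $\mathbf W_{j-1}$ and the sequence $\mathbf T_j$ of input sums on $V'$. From this pair they extract $K_j$, of rate $w+e-\eta$, by privacy amplification. In rounds 1 and 2, uniform symbols replace the messages and any data not yet available.

As $t\to\infty$, the sum rate tends to
\[
r(1-\alpha-\beta)+2r\beta=r+w+e-\rho-2\eta=C_s-2\eta-O(m^{-1/2}).
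\]

\subsection{Reliability and strong secrecy analysis}
Fix $m,\eta,t$ and let $n\to\infty$. Errors arise only in Slepian--Wolf decoding and are exponentially rare, so we analyze the error-free run. In this run, the inputs on $V'$ depend on the samples on $V$ only through the transcripts. The sums $T_V$ are uniform and independent of the transcripts, the messages, the jamming symbols and $N_3$. Hence $Z_V$ is independent of the messages and $Z_{V'}$ jointly, and it can be discarded.

Suppose that $K_{j-1}$ is uniform and independent of the collection formed by the messages, the earlier values of $Z_{V'}$, and $\mathbf W_{j-1},\mathbf W_j,\dots$. Every coordinate of $\mathbf T_j$ contains its own jamming or key symbol. So $\mathbf T_j$ is uniform and independent of the same collection. This also holds for $j=2$, where no key is used.

The transcripts $\mathbf W_{j-1}$ are not used before round $j$. Thus $\mathbf W_{j-1}$, $\mathbf T_j$ and the current $Z_{V'}^n$ are jointly independent of the messages, the earlier values of $Z_{V'}$ and the later transcripts. They are i.i.d.\ over blocks of length $m$, and
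\[
H(\mathbf W_{j-1},\mathbf T_j\mid Z_{V'}^n)=n(w+e).
\]
By privacy amplification, $K_j$ has the property assumed for $K_{j-1}$, up to an exponentially small error in total variation. Induction over the $t$ rounds proves strong joint secrecy. Taking $m$ and $t$ large and $\eta$ small attains $C_s$.

\section{Beyond exact additivity}\label{sec:open}
The construction of Section \ref{sec:code} uses exact symmetries. To prove Theorem \ref{th:open}, we use a different transcript, which corrects its own errors. The users take turns, and at each turn one of them may stop and reveal its entire observation. The stopping probabilities are chosen so that neither stopping nor continuing says anything about $Z$.

\subsection{States and moves}
Let $\Phi(a,b)=\lambda P_{AB}(a,b)(\EE[Z|a,b]-\EE Z)$. Extend it bilinearly to probability vectors $u,v$ on $\{\pm1\}^2$, and identify a point with its point mass. By \eqref{eq:rect}, the law of the source given a transcript is proportional to $u(a)v(b)P(a,b,z)$ for some \emph{state} $(u,v)$. Since $Z$ is binary, it has its prior law in this state exactly when $\Phi(u,v)=0$. Initially $u$ and $v$ are uniform, and this equation holds.

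We use the coordinates
\begin{align*}
u(x,y)&=\tfrac14\big(1+\epsilon(sx+cxy+dy)\big),\\
v(x',y')&=\tfrac14\big(1+\epsilon(s'x'+c'x'y'+d'y')\big).
\end{align*}
They will stay below an absolute constant, and the $O(\epsilon)$ terms are uniform under that bound. Expanding $\Phi_\epsilon$ and using \eqref{eq:near} gives $\Phi(a,b)=xx'+O(\epsilon)$ and
\begin{align}
\epsilon^{-1}\Phi(a,v)&=x(s'+y)+O(\epsilon),\qquad
\epsilon^{-1}\Phi(u,b)=x'(s+y')+O(\epsilon),\label{eq:e1}\\
\epsilon^{-2}\Phi(u,v)&=ss'+c+c'+O(\epsilon).\label{eq:e2}
\end{align}

User 1 may \emph{move at} a point $a=(x,y)$ if $\Phi(a,v)=0$. In a move of size $\ell\ge0$, if $A=a$, User 1 stops and reveals $a$ with probability $\epsilon\ell/u(a)$. If there is no stop, $u$ becomes $(u-\epsilon\ell a)/(1-\epsilon\ell)$. Both outcomes preserve $\Phi=0$. Without a stop, the coordinates change as
\begin{equation}\label{eq:upd}
(s,c,d)\mapsto(s,c,d)-\ell\,(x,xy,y)+O(\epsilon).
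\end{equation}
To allow User 2 to move next at $b=(x',y')$, the size must be
\begin{equation}\label{eq:size}
\ell=\frac{\Phi(u,b)}{\epsilon\,\Phi(a,b)}=x(s+y')+O(\epsilon).
\end{equation}
After such a move, $s=-y'+O(\epsilon)$ by \eqref{eq:e1}, so errors in $s$ do not accumulate. Moves of User 2 are defined symmetrically. We need an infinite alternating sequence of moves with non-negative sizes and bounded coordinates.

\subsection{Scheduling the moves}
Suppose that $(s,s')=(\sigma,\sigma')+O(\epsilon)$ with signs $\sigma,\sigma'\in\{\pm1\}$. User 1 always moves at a point with $y=-\sigma'$, and has two kinds of move.
\begin{itemize}
\item A \emph{long} move has $x=\sigma$ and prepares a point with $y'=\sigma$. By \eqref{eq:size}, its size is $2+O(\epsilon)$ for either value of $x'$. It reverses $\sigma$.
\item A \emph{short} move prepares a given point $b$ with $y'=-\sigma$. Its size is $O(\epsilon)$, and it keeps $\sigma$. Since $\Phi(a,b)$ has the sign of $xx'$, we can choose $x$ from $u$ and $b$ so that the size is non-negative.
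\end{itemize}
The same definitions apply to User 2.

A word in the letters $1,2$ specifies who makes the successive long moves. Between two equal letters, we insert a short move of the other user. The point of a long move is determined by the signs. The point of a short move is determined by the following long move and the mover's own vector, which does not change during the preceding long move. Thus each size \eqref{eq:size} can be computed once the next letter is known.

By \eqref{eq:upd}, up to $O(\epsilon)$, the letter $1$ adds $(2\sigma\sigma',2\sigma',0)$ to $(c,d,d')$, and the letter $2$ adds $(0,0,2\sigma)$. The following words restore both signs and have the listed effects.
\[
\begin{array}{c|c}
\text{word}&\text{change of }(c,d,d')\\\hline
11&(0,4\sigma',0)\\
22&(0,0,4\sigma)\\
122221\,211112&(0,-4\sigma',-4\sigma)\\
1212&(4\sigma\sigma',0,0)\\
2121&(-4\sigma\sigma',0,0)
\end{array}
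\]
Their concatenations realize every vector of $4\mathbb Z^3$, even if we require the first word to be $11$. For each pair of signs and each vector in $\{-4,0,4\}^3$, fix one such concatenation. These finitely many words do not depend on $\epsilon$.

The schedule consists of phases, each starting with $|c|,|d|,|d'|\le3$. In a phase, we run a fixed word whose listed effect brings all three coordinates into $[-2,2]$. Every phase begins with the letter $1$, so the next letter is always known. A phase has boundedly many moves. Hence $c,d,d'$ stay below an absolute constant, and so does $c'$ by \eqref{eq:e2} and $\Phi(u,v)=0$. At the end of the phase, $|c|,|d|,|d'|\le2+O(\epsilon)$. For small enough $\epsilon_0$, this is at most $3$ and all stopping probabilities lie in $[0,1]$. The schedule therefore continues indefinitely.

It remains to reach the first phase from the uniform state. For uniform $u$, the function $\epsilon^{-2}\Phi(u,v)$ is linear in $(s',c',d')$, with coefficients $(0,1,0)+O(\epsilon)$. So it vanishes on a line $(s',c',d')=(\tau,k\tau,0)$ with $k=O(\epsilon)$. By \eqref{eq:e1}, for each $\sigma'=\pm1$ this line contains a vector $v_{\sigma'}$ with $\tau=\sigma'+O(\epsilon)$ and $\Phi((1,-\sigma'),v_{\sigma'})=0$.

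The uniform vector is a convex combination $\mu_1v_1+\mu_{-1}v_{-1}$. User 2 reveals $\sigma'$ with probability $4\mu_{\sigma'}v_{\sigma'}(B)$, which leads to the state $(u,v_{\sigma'})$. User 1 then moves at $(1,-\sigma')$ and prepares a point with $y'=1$. The size is $1+O(\epsilon)$, and the signs become $(-1,\sigma')$. A short move of User 2 now prepares the first phase, with $|c|,|d|,|d'|\le1+O(\epsilon)$.

\subsection{Secrecy analysis}
Let $W_k$ be the transcript truncated after $k$ phases. Every outcome has $\Phi=0$, so $I(W_k;Z)=0$. After a stop, $A$ or $B$ is fixed. Given no earlier stop, a long move stops with probability at least $\epsilon\min P_{AB}/\max P_{AB}$. Therefore $I(A;B|W_k)\to0$, and Lemma \ref{lem:dec} gives $S(A;B\|Z)\ge I(A;B)$. The upper bound with constant $J$ gives equality. This proves (i).

For (ii), write bits as signs. The induced source of the given additive channel has
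\[
P_{AB}(a,b)=\tfrac1{16}(1+\epsilon xy')(1+\epsilon x'y),\qquad\EE[Z|a,b]=(1-2\pi_3)xx' .
\]
It satisfies \eqref{eq:near} with zero error for $\lambda=16/(1-2\pi_3)$. The uniform input is the unique capacity-achieving input of each link, so capacity-achieving inputs of nearby channels are nearly uniform. The sources that they induce still satisfy \eqref{eq:near}. Part (i) gives a key of rate $C_1+C_2$, which is used as in Lemma \ref{lem:red}.

For the converse, let $\mathsf A,\mathsf B$ be the users' complete views. Public messages do not increase $I(\mathsf A;\mathsf B|F)$. One channel use increases it by
\[
I(X_1;Y_2|\mathsf B,F)+I(X_2;Y_1|\mathsf A,F)\le C_1+C_2 .
\]
Both users know both messages at the end, so Fano's inequality gives $H(M_1,M_2|F)\le n(C_1+C_2)+o(n)$. With the respective secrecy condition, this bounds $R_1+R_2$ or each $R_i$. Theorem \ref{th:open} is proved.

\section{Conclusion}\label{sec:end}
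We obtained closed-form secrecy capacity regions for the additive TW-WC with a public channel, under the line condition on one noise and a flatness condition on the other. In this regime, the only loss comes from directions in which the forward link is noiseless. For the channels of Theorem \ref{th:nopub}, ordinary adaptive codes attain the same sum rate. A second protocol shows that the eavesdropper costs no key rate on an open set of sources.

Several questions remain open. For the binary channel, we do not know the exact boundary between \eqref{eq:bin} and the range excluded in Remark \ref{rem:nec}. We do not know whether the line condition is needed in odd characteristic, or whether Theorem \ref{th:open} can be attained with a bounded number of rounds. The capacity region of the noisy binary channel without a public channel is also not settled here.

\appendix
\section{Non-adaptive sum capacity}\label{app:na}
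Let $N_3=0$, and let $N_1$ and $N_2$ have the same law. The rate pair $(C_1,0)$ is achievable when User 2 sends uniform symbols, as in \cite{LEP}.

For the converse, let $N$ be an independent block of $n$ noise symbols with this law, and omit the superscript $n$. In a non-adaptive code, $(M_1,X_1)$ and $(M_2,X_2)$ are independent. Given $M=(M_1,M_2)$, data processing yields $I(X_1;X_1+X_2+N|M)\le I(X_1;X_1+N|M)$, that is,
\[
H(X_1+X_2+N|M)+H(N)\le H(X_1+N|M_1)+H(X_2+N|M_2).
\]
Consequently,
\begin{align*}
n(R_1+R_2)&\stackrel{(a)}{\le}I(M_1;X_1+N)+I(M_2;X_2+N)+o(n)\\
&\le H(X_1+N)+H(X_2+N)-H(X_1+X_2+N|M)-H(N)+o(n)\\
&\stackrel{(b)}{\le}H(X_1+N)+H(X_2+N)-H(X_1+X_2+N)-H(N)+o(n)\\
&\stackrel{(c)}{\le}H(X_1+N)-H(N)+o(n)\le nC_1+o(n).
\end{align*}
Here $(a)$ is Fano's inequality; $(b)$ follows from joint secrecy, since $X_1+X_2+N$ is a degraded version of $Z$; and $(c)$ holds because adding the independent variable $X_1$ cannot decrease entropy.

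\end{document}
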